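# A short convergence proof for long-step surrogate projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiwiel and Lopuch showed that their surrogate projection method for consistent convex feasibility problems in Hilbert space converges weakly, in norm or linearly under increasingly strong focusing and regularity conditions. This note derives all three conclusions from one estimate, involving the deepest cut in a window of iterations. The proof is self-contained and treats intermittent, simultaneous and, for strongly focusing algorithms, remotest-set control together. Relaxation parameters are bounded away from 0 and 2, or satisfy a divergent series condition. An example shows that the series condition alone does not give the weak convergence asserted in two of their other statements.

**Keywords**

Convex feasibility problems, surrogate halfspaces, Fejér monotonicity, bounded regularity, linear convergence.

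## 1 INTRODUCTION

Let $C_1,\dots,C_N$ be closed convex sets with a common point in a real Hilbert space $\mathcal H$. The *convex feasibility problem* is to

$$\text{find } x\in C:=C_1\cap\dots\cap C_N. \tag{1}$$

Kiwiel and Lopuch (1996), cited below as KL, extended results of Bauschke and Borwein (1996) to the long-step methods of Kiwiel (1995). KL single out no theorem. I take their main result to be the one for intermittent control, stated as their Theorems 16(i)–(ii), 26 and 29. In its basic form, each set is used in every $p$ consecutive iterations and the relaxation parameters stay away from 0 and 2. The iterates then converge to a point of $C$

- weakly, if the algorithm is focusing;
- in norm, if it is strongly focusing and the sets are boundedly regular;
- linearly, if it is linearly focusing and the sets are boundedly linearly regular.

KL refer for proofs to a report, published as (Kiwiel and Lopuch, 1997), which I have not seen. Long-step methods are also analysed by Combettes (1997) and Bargetz et al. (2019). The shortest proofs of comparable results that I know are those of Kolobov, Reich and Zalas (2017) and Bauschke, Noll and Phan (2015), for short-step methods. Remark 12 compares them with the present one.

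The basic estimate is in §2. The main result, including its forms with divergent series, is proved in §§3–4. The theorems of KL that this argument does not cover are settled in §5: three have short standard proofs, and two are false as printed.

Write $P_D$ and $d_D$ for the projector and distance function of a nonempty closed convex set $D$, and $\rightharpoonup$ for weak convergence. Let $f=\max_i d_{C_i}$, and call $i$ *remotest from* $x$ if $d_{C_i}(x)=f(x)$. The functions $d_D$ and $f$ are convex and 1-Lipschitz, hence weakly lower semicontinuous. A limit *along* an infinite set $K$ of iteration numbers is taken as $n\to\infty$ in $K$.

**Lemma 1** *If $u=x-P_Dx$, $\alpha\ge0$ and $c\in D$, then $\|x-\alpha u-c\|^2\le\|x-c\|^2-\alpha(2-\alpha)\|u\|^2$.*

*Proof.* The projection inequality $\langle u,c-P_Dx\rangle\le0$ gives $\langle u,x-c\rangle\ge\|u\|^2$. Expand the square. ∎

## 2 THE ALGORITHM AND ITS BASIC PROPERTIES

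The method of KL is as follows.

**Algorithm 2** Given $x^0\in\mathcal H$ and $\lambda_{\min}\in(0,1/N]$, repeat for $n=0,1,\dots$

*Step 1 (Working set).* Pick a nonempty $I_n\subset\{1,\dots,N\}$. Every index must be picked infinitely often.

*Step 2 (Cuts).* For $i\in I_n$, project $x^n$ onto a closed convex superset of $C_i$ to get $x^{in}$. Put $H_i^n=\{x:\langle x^n-x^{in},x-x^{in}\rangle\le0\}$.

*Step 3 (Surrogate cut).* Pick weights $\lambda_i^n\ge0$, $i\in I_n$, with sum 1, for which the *depth* $t_n=d_{\hat H^n}(x^n)$ of $\hat H^n=\{x:\sum_i\lambda_i^n\langle x^n-x^{in},x-x^{in}\rangle\le0\}$ satisfies

$$t_n\ge\lambda_{\min}\max_{i\in I_n}d_{H_i^n}(x^n). \tag{2}$$

*Step 4 (Update).* Pick $\alpha_n\in(0,2]$ and put $x^{n+1}=x^n+\alpha_n(P_{\hat H^n}x^n-x^n)$.

Let $\omega_n=\alpha_n(2-\alpha_n)\in[0,1]$. The projection inequality gives $C_i\subset H_i^n$, so $\bigcap_{i\in I_n}C_i\subset\hat H^n$. By Lemma 1,

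$$\|x^{n+1}-c\|^2\le\|x^n-c\|^2-\omega_nt_n^2\qquad\forall c\in\textstyle\bigcap_{i\in I_n}C_i. \tag{3}$$

Thus $\|x^n-c\|$ is nonincreasing for each $c\in C$, and $\{x^n\}$ is bounded.

**Definition 3** The algorithm is *focusing* if $x\in C_i$ whenever $i\in I_n$, $x^n\rightharpoonup x$ and $t_n\to0$ along some $K$. It is *strongly focusing* if the same conditions imply $d_{C_i}(x^n)\to0$ along $K$. It is *linearly focusing* if, for some $\beta>0$, we have $\beta d_{C_i}(x^n)\le t_n$ for all large $n$ and all $i\in I_n$. Each property implies the preceding one.

**Remark 4** KL's conditions have $d_{H_i^n}(x^n)$ in place of $t_n$. By (2) they imply those above, with $\beta$ multiplied by $\lambda_{\min}$. I read their Definition 10 as referring to the working set, as their Definition 20 does. If it referred only to indices of positive weight, it would say nothing about a set that always receives the cut $\mathcal H$ and weight 0, and their Theorem 16 would fail.

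**Definition 5** Fix an integer $p\ge1$ and let $W_n=\{n,\dots,n+p-1\}$. Call $n$ *good* if the sets $I_l$, $l\in W_n$, cover all indices, or if the algorithm is strongly focusing and one of these sets contains an index remotest from $x^n$. Put

$$r_n=\max_{l\in W_n}t_l,\qquad \nu_n=\begin{cases}\min_{l\in W_n}\omega_l&\text{if $n$ is good,}\\0&\text{otherwise.}\end{cases}$$

For a *$p$-intermittent* algorithm, every window covers all indices, so every $n$ is good.

**Lemma 6** *For all $n$, $c\in C$ and $l\in W_n$,*

$$\nu_nr_n^2\le\|x^n-c\|^2-\|x^{n+p}-c\|^2, \tag{4}$$

$$\|x^l-x^n\|\le2p\,r_n. \tag{5}$$

*Moreover, $\sum_n\nu_nr_n^2<\infty$.*

*Proof.* By (3), no step in the window increases the squared distance to $c$, and the step with the deepest cut decreases it by at least $\nu_nr_n^2$. Each step has length $\alpha_lt_l\le2r_n$, which gives (5). The right sides of (4) telescope to a sum of at most $p\|x^0-c\|^2$. ∎

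## 3 WEAK CONVERGENCE

**Lemma 7** *Suppose the algorithm is focusing, and $x^n\rightharpoonup x$ and $r_n\to0$ along a set $K$ of good numbers. Then $x\in C$. If the algorithm is strongly focusing, $f(x^n)\to0$ along a subset of $K$.*

*Proof.* For any choice of $l=l(n)\in W_n$, we have $t_l\le r_n\to0$ and, by (5), $x^l\rightharpoonup x$ along $K$.

If the algorithm is not strongly focusing, then for each $i$ we can choose $l(n)$ with $i\in I_l$. Focusing gives $x\in C_i$.

Otherwise choose $l(n)$ so that $I_l$ contains an index $i$ remotest from $x^n$. By (5),

$$f(x^n)=d_{C_i}(x^n)\le d_{C_i}(x^l)+2p\,r_n. \tag{6}$$

On an infinite subset of $K$ where $i$ is constant, the right side tends to 0 by strong focusing. Hence $f(x)=0$. ∎

**Theorem 8** *Suppose the algorithm is focusing and $\sum_n\nu_n=\infty$.*

*(i) Exactly one weak cluster point $x$ of $\{x^n\}$ lies in $C$. If the algorithm is strongly focusing, $\liminf_nf(x^n)=0$.*

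*(ii) If $\liminf_n\nu_n>0$, then $x^n\rightharpoonup x$ and $\|x^{n+1}-x^n\|\to0$. If the algorithm is also strongly focusing, $f(x^n)\to0$.*

*Proof.* (i) Since $\sum\nu_nr_n^2<\infty=\sum\nu_n$, we have $r_n\to0$ along a set of good numbers. Thin this set so that $x^n\rightharpoonup x$ along it, and apply Lemma 7.

If $y\in C$ is also a weak cluster point, then

$$2\langle x^n,y-x\rangle=\|x^n-x\|^2-\|x^n-y\|^2+\|y\|^2-\|x\|^2$$

converges. Hence $\langle x,y-x\rangle=\langle y,y-x\rangle$, that is, $y=x$.

(ii) Now all large $n$ are good and $r_n\to0$, so the steps tend to 0 and Lemma 7 applies to every weakly convergent subsequence. By (i), the bounded sequence $\{x^n\}$ has no weak cluster point but $x$. Under strong focusing, every subsequence also has a further one on which $f(x^n)\to0$. ∎

## 4 NORM AND LINEAR CONVERGENCE

**Definition 9** The sets $C_i$ are *boundedly regular* if $f(y^k)\to0$ implies $d_C(y^k)\to0$ for bounded sequences $\{y^k\}$. They are *boundedly linearly regular* if on each bounded set $d_C\le\kappa f$ for some $\kappa\ge1$. They are *linearly regular* if one $\kappa$ serves on all of $\mathcal H$.

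**Theorem 10** *Suppose the algorithm is strongly focusing and $\sum_n\nu_n=\infty$. Let $x\in C$ be the point given by Theorem 8.*

*(i) If the sets are boundedly regular, then $x^n\to x$ in norm.*

*(ii) Suppose the algorithm is linearly focusing, $\nu_n\ge\nu>0$ for all large $n$, and the sets are boundedly linearly regular, with constant $\kappa$ on $\{x^n\}$. Put $L=2\kappa(2p+1/\beta)$. Then, for all large $n$,*

$$\|x^{n+p}-x\|^2\le(1-\nu/L^2)\,\|x^n-x\|^2. \tag{7}$$

*Thus $x^n\to x$ linearly with rate $(1-\nu/L^2)^{1/(2p)}$. For given $p,\nu,\beta$, this rate is independent of $x^0$ if the sets are linearly regular.*

*Proof.* The closed ball with centre $P_Cx^n$ and radius $d_C(x^n)$ contains $x^n$ and all later iterates. Being weakly closed, it contains $x$. Therefore

$$\|x^n-x\|\le2d_C(x^n)\qquad\forall n. \tag{8}$$

(i) By Theorem 8(i) and bounded regularity, $\liminf_nd_C(x^n)=0$. By (8), the nonincreasing sequence $\|x^n-x\|$ tends to 0.

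(ii) Every large $n$ is good, so (6) holds for some $l\in W_n$ and $i\in I_l$. Together with (8) and linear focusing, it gives

$$\|x^n-x\|\le2\kappa f(x^n)\le2\kappa\,(t_l/\beta+2p\,r_n)\le Lr_n.$$

Insert this in (4) with $c=x$ to get (7). The rate follows since $\|x^n-x\|$ is nonincreasing. ∎

**Remark 11** The condition $0<\liminf\alpha_n\le\limsup\alpha_n<2$ says that $\liminf\omega_n>0$. Theorems 8 and 10 therefore contain the following theorems of KL.

| Control | Window | Theorems of KL |
|---|---|---|
| $p$-intermittent | length $p$; every $n$ is good | 16(i), 16(ii), 26, 29 |
| Remotest sets, strongly focusing | length 1; every $n$ is good | 24(ii), 27, 30 |
| All sets at once, infinitely often | length 1; those $n$ are good | 31, 32 |

In the first row, KL's series $\sum_k\hat\nu_k$ is the subseries $\sum_k\nu_{kp}$. The assumption $\|x^{n+1}-x^n\|\to0$ in their Theorems 16(ii) and 26 is not needed.

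**Remark 12** The ingredients are classical. Triangle inequalities over a window and the bound (8) are in (Bauschke and Borwein, 1996), and the uniqueness argument is that of Opial (1967). Liu and Lourenço (2020) use decrease over windows with a divergent series of coefficients. Bello-Cruz (2026) uses (8) to transfer rates from distances to iterates. The simplification lies in two choices.

First, the single number $r_n$ bounds all steps and residuals in a window, and one step pays for it in (4). Bauschke, Noll and Phan (2015, Theorem 6.1) estimate steps and residuals separately and merge the estimates by the Cauchy–Schwarz inequality. Kolobov, Reich and Zalas (2017, Theorem 16) first show that the steps vanish, then recover the residuals, and then run the window argument separately for weak and for norm convergence.

Second, the limit is found first, as a weak cluster point, and the error $\|x^n-x\|$ is then contracted directly. Bauschke, Noll and Phan contract $d_C(x^{kp})$. They then need one lemma to pass from distances to iterates and another to pass from the subsequence to the whole sequence. Neither is needed here, and there is no Cauchy sequence argument or separate proof for each control.

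The price is in the constant, which KL leave unspecified. The relative decrease in (7) is of order $p^{-2}$, whereas the Cauchy–Schwarz argument gives order $p^{-1}$.

## 5 ARBITRARY CONTROL AND A COUNTEREXAMPLE

The next result contains Theorems 16(iii), 22 and 12 of KL, in that order. It is independent of §§3–4. The arguments are standard (cf. Bauschke and Borwein, 1996) and are included for completeness.

**Proposition 13** *Suppose the algorithm is focusing.*

*(i) If $x^n\rightharpoonup x$ and $\sum_{n:i\in I_n}\omega_n=\infty$, then $x\in C_i$.*

*(ii) If $\operatorname{int}C\ne\emptyset$, then $\{x^n\}$ converges in norm to some $x$, and $x\in C_i$ whenever $\sum_{n:i\in I_n}\alpha_n=\infty$.*

*(iii) If $\liminf_n\omega_n>0$ and $x$ is a norm cluster point of $\{x^n\}$, then $x\in C$ and $x^n\to x$.*

*Proof.* (i) By (3), $\sum\omega_nt_n^2<\infty$. So $t_n\to0$ along a set of $n$ with $i\in I_n$, and focusing applies.

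(ii) Let $C$ contain the closed ball with centre $c$ and radius $\rho>0$, and put $u=x^n-P_{\hat H^n}x^n$. If $t_n>0$, the projection inequality at $c+\rho u/t_n\in\hat H^n$ gives $\langle u,x^n-c\rangle\ge t_n^2+\rho t_n$. Hence, for all $n$,

$$\|x^{n+1}-c\|^2\le\|x^n-c\|^2-2\rho\,\alpha_nt_n.$$

The step lengths $\alpha_nt_n$ are therefore summable, so $\{x^n\}$ converges. Conclude as in (i).

(iii) By (3), $t_n\to0$. Suppose $x^{n_k}\to x\notin C$. Let $l_k$ be the first $l\ge n_k$ with $x\notin\bigcap_{i\in I_l}C_i$, which exists by Step 1. By (3) with $c=x$, we have $\|x^{l_k}-x\|\le\|x^{n_k}-x\|\to0$. Some $i$ with $x\notin C_i$ lies in infinitely many $I_{l_k}$, contradicting focusing. Thus $x\in C$, and the nonincreasing sequence $\|x^n-x\|$ tends to 0. ∎

Theorems 19 and 24(i) of KL remain. Under their hypotheses, Theorem 8(i) with $p=1$ gives a unique weak cluster point in $C$. As printed, they assert convergence of the whole sequence, and this can fail.

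**Example 14** Let $e_0,e_1,g_1,e_2,g_2,\dots$ be orthonormal. Take two sets $C_+$ and $C_-$, where $C_\pm$ is the closed convex hull of $0$ and the points $e_k\pm g_k/k$, $k\ge1$. Use both sets at every iteration, with weights $1/2$ and $\lambda_{\min}=1/2$. In Step 2 project onto supersets $\{x:\langle u_\pm,x\rangle\le0\}$. Start at $e_0$ and perform the following three iterations for $k=1,2,\dots$

| | Iterate | $u_\pm$ | $\alpha_n$ | $d_{H_\pm^n}(x^n)$ | $t_n$ | Next iterate |
|---|---|---|---|---|---|---|
| (a) | $e_0$ | $e_0-e_k$ | 2 | $2^{-1/2}$ | $2^{-1/2}$ | $e_k$ |
| (b) | $e_k$ | $0$ | 1 | $0$ | $0$ | $e_k$ |
| (c) | $e_k$ | $e_k-e_0\mp kg_k$ | 2 | $(2+k^2)^{-1/2}$ | $2^{-1/2}$ | $e_0$ |

In each row $\langle u_\pm,e_j\pm g_j/j\rangle\le0$ for all $j$, so the supersets contain $C_\pm$. In row (c) the two normals have equal length, so the surrogate cut is $\{x:\langle e_k-e_0,x\rangle\le0\}$. The table shows that (2) holds.

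A subsequence with $d_{H_i^n}(x^n)\to0$ eventually avoids row (a), and $d_{C_\pm}(e_k)\le1/k$. Hence the algorithm is strongly focusing in the sense of KL. It always uses a remotest set, and in row (b) it uses all sets with $\alpha_n=1$. The hypotheses of their Theorems 19(i), 19(ii) and 24(i) all hold. Yet both $e_0$ and $0$ are weak cluster points, so $\{x^n\}$ does not converge weakly.
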